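\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\efr}[1]{\fbox{$#1$}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\emb}{\trianglelefteq}
\newcommand{\semb}{\vartriangleleft}
\newcommand{\op}[1]{\mathit{#1}}

\begin{document}

\title{Complete Circular Induction for Graded Polynomial Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
The circular induction principle of Lucanu, Ro\c{s}u, Goriac and Caltais is a soundness statement, with no guarantee that a true goal will be proved. We admit as hypotheses the earlier goals that are homeomorphically embedded in the current one. The resulting two-rule calculus is sound for equational deduction over every specification. We prove that it is also complete for \emph{graded} goals. These are polynomial equations between functions from algebraic data types to a commutative ring, where recursion descends in all inductive arguments at once and keeps a bounded degree in the calls with several arguments. For such a goal, every run that splits all inductive variables at each derivation step ends with a proof or a counterexample. No lemma or generalization is needed. If each function has at most one inductive argument, the same holds for every splitting strategy. When the only axioms are the ring laws and the recursive definitions, we obtain a decision procedure. If either restriction on the recursion is dropped, no effective calculus is both sound and complete.
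\end{abstract}

\section{Introduction}
\label{sec:intro}

Circular induction~\cite{LRGC} proves an equation by splitting its variables along constructors until each case follows from the axioms and from frozen copies of earlier goals. A frozen variable behaves as a constant. A copy of a goal is obtained by replacing a variable with an \emph{incarnation}, that is, a variable of the same sort produced by splitting it. A small example shows where this technique gets stuck and what it is missing.

Consider lists over a commutative ring, with constructors $\op{nil}$ and $a:l$. The following five functions are $0$ on $\op{nil}$ and compute power sums and elementary symmetric functions:
\begin{gather*}
S_k(a:l)=S_k(l)+a^k\qquad(k=1,2,3),\\
\sigma_2(a:l)=\sigma_2(l)+a\,S_1(l),\qquad
\sigma_3(a:l)=\sigma_3(l)+a\,\sigma_2(l).
\end{gather*}
Abbreviate $N=6\sigma_3-S_1^3+3S_1S_2-2S_3$ and $M=2\sigma_2-S_1^2+S_2$. The goal is Newton's identity $N(l)=0$. Expanding the definitions gives $M(a:l)=M(l)$ and $N(a:l)=N(l)+3aM(l)$, hence
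\begin{equation}\label{eq:newton}
N(a_1:\dots:a_j:l)=N(l)+3(a_1+\dots+a_j)\,M(l).
\end{equation}
Every split introduces a term $3a_jM(l)$ about which no incarnation hypothesis says anything. Unless the lemma $M(l)=0$ is supplied, the search goes on forever. Yet after two splits we have
\[
N(a_1:a_2:l)=N(a_1:l)+N(a_2:l)-N(l).
\]
The list $a_2:l$ arises from $a_1:a_2:l$ by deleting a constructor, so it is safe to assume the goal for it. With this additional hypothesis the proof closes, as shown in Fig.~\ref{fig:newton}.

\begin{figure}
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Goal & Frozen hypotheses & Rule\\
\midrule
$N(l_0)=0$ & none & \textsf{[Derive]}\\
$N(\op{nil})=0$ & none & \textsf{[Reduce]}\\
$N(a_1:l_1)=0$ & $N(l_1)=0$ & \textsf{[Derive]}\\
$N(a_1:\op{nil})=0$ & none & \textsf{[Reduce]}\\
$N(a_1:a_2:l_2)=0$ & $N(l_2)=0$,\; $N(a_1:l_2)=0$,\; $N(a_2:l_2)=0$ & \textsf{[Reduce]}\\
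\bottomrule
\end{tabular}
\caption{A proof with embedded hypotheses}
\label{fig:newton}
\end{figure}

We show that such \emph{embedded} hypotheses always suffice for a large class of goals, which we call \emph{graded}. A graded goal is a polynomial equation between functions with values in a commutative ring, subject to two restrictions. Recursion proceeds in \emph{lockstep}: it removes one constructor from every inductive argument. It also respects a \emph{grading}, which bounds the degree in calls with several arguments. Unary functions may be mutually recursive with polynomial right-hand sides of any degree. The data types are arbitrary, and the goal may repeat variables. The results are as follows.
\begin{enumerate}
\item The principle with embedded hypotheses is sound for equational deduction over every specification (Theorems~\ref{thm:principle} and~\ref{thm:sound}). It does not use the freezing assumptions of~\cite{LRGC}, one of which fails for equational deduction (Remark~\ref{rem:A1}).
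\item For graded goals the principle is an equivalence (Theorem~\ref{thm:complete}, our main result). Every run that splits all inductive variables at each derivation step terminates, and it succeeds exactly when the goal is an inductive consequence. If each function has at most one inductive argument, the variables may be split in any order.
\item If the only axioms are the ring laws and the recursive definitions, graded goals are decidable (Theorem~\ref{thm:decide}). This class contains functions that lie outside the scope of the ideal-based procedures of~\cite{BDSW,SMK} (Example~\ref{ex:levels}).
\item Without lockstep, or without the grading, no effective calculus is sound and complete (Theorem~\ref{thm:limits}).
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation and defines graded goals. Section~\ref{sec:noether} proves the finiteness property behind termination. Section~\ref{sec:ci} presents the principle and the calculus, with their soundness and completeness. Section~\ref{sec:decide} gives the decision procedure and its limits. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes.

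\section{Preliminaries}
\label{sec:prelim}

\subsection{Inductive Specifications}

A \emph{specification} $\cB$ consists of a finite many-sorted signature, in which some operations are marked as constructors, and a set of equations. We write $\vdash$ for equational deduction. A sort is \emph{inductive} if it is the result sort of a constructor, and it is a \emph{data sort} otherwise. Variables are classified by their sorts.

A \emph{goal} is an equation $e$ of the form $(\forall y_1,\dots,y_r)(\forall Z)\,t=t'$. A \textbf{pattern} for $e$ is a tuple $p$ of $r$ terms, of the same sorts as $y_1,\dots,y_r$, built from constructors and variables outside $Z$, such that no variable occurs twice in the tuple. We write $\op{Var}(p)$ for its set of variables and $|p|$ for its number of constructor occurrences. Substituting $p$ for $(y_1,\dots,y_r)$ gives $t[p]$, $t'[p]$ and $e[p]$. In the \textbf{frozen} equation $\efr{e[p]}$ the variables of $p$ are new constants, while $Z$ stays quantified.

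An \textbf{experiment} is a pattern without inductive variables. It may contain data variables, such as the elements of a list. We say that $\cB$ \textbf{inductively satisfies} $e$, written $\cB\Vvdash e$, if $\cB\vdash e[p]$ for every experiment $p$. An experiment with $\cB\nvdash e[p]$ is a \emph{counterexample}. A \textbf{cover} is a set of patterns such that every experiment is a substitution instance of one of them.

Let $Y$ be a nonempty set of inductive variables of $p$. The \textbf{derivative} $\Delta_Y[p]$ is the finite set of patterns obtained by replacing each $y\in Y$ with a constructor of its sort applied to fresh variables, one pattern for each choice of constructors. Every experiment that is an instance of $p$ is an instance of a member of $\Delta_Y[p]$.

\subsection{Embeddings}

\emph{Homeomorphic embedding} is the least relation $\emb$ on terms such that $y\emb y$ for variables, $u\emb c(t_1,\dots,t_n)$ if $u\emb t_i$ for some $i$, and $c(u_1,\dots,u_n)\emb c(t_1,\dots,t_n)$ if $u_i\emb t_i$ for all $i$. It is transitive and closed under substitution. We extend it componentwise to patterns. If $q\emb p$, then the left-to-right list of variables of $q$ is a subsequence of that of $p$. We write $q\semb p$ if $q\emb p$ and $|q|<|p|$.

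An \textbf{embedding} $\iota:q\to p$ is a sort-preserving injection $\op{Var}(q)\to\op{Var}(p)$ with $q\iota\emb p$. Embeddings compose, and they preserve the left-to-right order of variables.

A quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence has an infinite ascending subsequence. Finite products of wqos are wqos, and in particular so is $\mathbb N^d$. We use Kruskal's theorem~\cite{Kruskal} in the following form. Label the variables of patterns by elements of a wqo, and put $q\le p$ if some embedding $q\to p$ sends each variable to one with a greater or equal label. Then $\le$ is a wqo on the labelled patterns for a given goal.

\subsection{Graded Goals}

Assume that $\cB$ has a data sort $R$ and contains the axioms of a commutative ring with unit for $R$. An \textbf{observation} is a term $g(x_1,\dots,x_k)$ of sort $R$, where $x_1,\dots,x_k$ are its distinct variables. They may have any sorts, and $k=0$ is allowed.

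Let $\cO$ be a finite set of observations, each with a \textbf{weight} $w(g)\in\mathbb N$. An \textbf{atom} over a finite set $V$ of variables is a well-sorted formal expression $g(v_1,\dots,v_k)$ with $g\in\cO$ and $v_i\in V$, where repetitions are allowed. Its weight is $w(g)$. Let $\cP(V)$ be the polynomial ring over $\ZZ$ whose indeterminates are these atoms, and put $\cP(p)=\cP(\op{Var}(p))$. The weight of a monomial is the sum of the weights of its atoms, counted with multiplicity. A polynomial has weight at most $D$ if all its monomials do. Inside an equation, a polynomial is read as a term of sort $R$.

\begin{definition}\label{def:graded}
A goal $(\forall y_1,\dots,y_r)\,t=t'$ of sort $R$ is \textbf{graded} if $\cO$ and $w$ can be chosen so that the following hold.
\begin{description}
\item[(G1)] $\cB\vdash t-t'=E$ for some $E\in\cP(\{y_1,\dots,y_r\})$.
\item[(G2) (lockstep)] Let $g\in\cO$ have an inductive variable, and let $\delta$ replace all inductive variables of $g$ with constructors applied to fresh variables. Then $\cB\vdash g\delta=U_{g,\delta}$ for some $U_{g,\delta}\in\cP(\op{Var}(g\delta))$.
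\item[(G3) (grading)] Each $U_{g,\delta}$ has weight at most $w(g)$, and each observation with two or more variables has positive weight.
\end{description}
\end{definition}

The definition allows $\cB$ to have any further operations and axioms. We call the pair $(\cB,e)$ \textbf{pure} if there are none. More precisely, this means the following:
\begin{itemize}
\item the operations are the constructors, the ring operations, and function symbols of result sort $R$;
\item $\cO$ consists of these function symbols, applied to distinct variables, and of a variable of sort $R$;
\item the axioms are the ring laws and one equation $g\delta=U_{g,\delta}$ for each case of (G2);
\item $t$ and $t'$ are polynomials in atoms.
\end{itemize}
Function symbols without inductive arguments are then uninterpreted.

\begin{example}\label{ex:folds}
\textit{(Polynomial folds)}
A system of \emph{polynomial folds} consists of unary functions with equations $g(c(x_1,\dots,x_n))=U$, where $U$ is any polynomial in calls $h(x_i)$ and in the $x_i$ of sort $R$. Every polynomial equation between folds is graded, with all weights $0$. Newton's identity is of this kind. Compound observations handle deeper patterns and nested calls. For instance, one can use $\op{fib}(x)$ and $\op{fib}(s(x))$ for a ring-valued Fibonacci function, or $\op{size}(x)$ and $\op{size}(\op{mirror}(x))$ for binary trees.
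\end{example}

\begin{example}\label{ex:inv}
\textit{(Inversions)}
Let $\op{gt}$ be an uninterpreted ring-valued function on pairs of elements. Let $\op{cnt}$ and $\op{inv}$ be $0$ on the empty list, and put
\[
\op{cnt}(a,b:l)=\op{gt}(a,b)+\op{cnt}(a,l),\qquad
\op{inv}(a:l)=\op{cnt}(a,l)+\op{inv}(l).
\]
Conditions (G2) and (G3) hold with weight $1$ for all three functions. Each has at most one inductive argument.
\end{example}

\begin{example}\label{ex:levels}
\textit{(Leaves at equal depth)}
On binary trees, put $\op{lv}(\op{leaf},\op{leaf})=1$,
\[
\op{lv}(\op{node}(x_1,x_2),\op{node}(z_1,z_2))=\sum_{i,j\in\{1,2\}}\op{lv}(x_i,z_j),
\]
and let $\op{lv}$ be $0$ in the two mixed cases. Then $\op{lv}(x,z)$ counts the pairs of a leaf of $x$ and a leaf of $z$ that have the same depth. Conditions (G2) and (G3) hold with weight $1$.

No finite system of integer-valued polynomial folds computes $x\mapsto\op{lv}(x,x)$. Otherwise, evaluating at $\op{node}(x,z)$ would express $\op{lv}(x,z)+\op{lv}(z,x)$ as a fixed polynomial in the folds of $x$ and of $z$. The infinite matrix with these entries would then have finite rank. But its restriction to perfect trees is diagonal, with nonzero diagonal entries.
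\end{example}

\section{Polynomials of Bounded Weight are Noetherian}
\label{sec:noether}

Along a derivation the number of variables grows, so Hilbert's basis theorem does not apply. In this section we prove a substitute that works up to embeddings. The proof follows the leading-term method of Cohen~\cite{Cohen} and of Aschenbrenner and Hillar~\cite{AH}; further sources are given in Section~\ref{sec:rel-noether}.

Fix $\cO$ and $w$ such that observations of weight $0$ have at most one variable, and fix $D\in\mathbb N$. An embedding $\iota:q\to p$ maps atoms injectively to atoms. It therefore induces a ring homomorphism $\iota:\cP(q)\to\cP(p)$ that preserves weights.

\begin{lemma}\label{lem:wqo}
Let $p_0,p_1,\dots$ be patterns for a goal, and let $\mu_n\in\cP(p_n)$ be monomials of weight at most $D$. There are indices $n_1<n_2<\cdots$ and, for all $j<k$, an embedding $\iota_{jk}:p_{n_j}\to p_{n_k}$ and a monomial $\nu_{jk}$ of weight $0$ such that
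$\mu_{n_k}=\nu_{jk}\cdot\iota_{jk}(\mu_{n_j})$.
\end{lemma}

\begin{proof}
Write $\mu_n=\mu_n^0\mu_n^+$, where $\mu_n^0$ collects the atoms of weight $0$. The factor $\mu_n^+$ is a product of at most $D$ atoms, which we list in some order. Since $\cO$ is finite, we may pass to a subsequence on which this list uses the same observations $g_1,\dots,g_m$ in the same order. We may also assume that the exponent in $\mu_n^0$ of each variable-free atom is nondecreasing in $n$.

Label each variable $y$ of $p_n$ with a pair. The first component is the set of all $(i,a)$ such that $y$ is the $a$-th argument of the $i$-th atom of $\mu_n^+$. The second is the vector of exponents of $g(y)$ in $\mu_n^0$, where $g$ ranges over the one-variable observations of weight $0$; the entry is $0$ if the sorts do not match. Compare first components by equality and second components coordinatewise. There are finitely many possible first components, so the labels form a wqo.

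Kruskal's theorem gives a subsequence with a label-increasing embedding $\iota$ from each member $p_n$ to the next member $p_{n'}$. In each pattern exactly one variable carries a given mark $(i,a)$, so $\iota(\mu_n^+)=\mu_{n'}^+$. Every atom of weight $0$ has at most one variable, so $\iota(\mu_n^0)$ divides $\mu_{n'}^0$. Composing these embeddings proves the claim for all $j<k$.
\qed
\end{proof}

\begin{proposition}\label{prop:noether}
Let $p_0,p_1,\dots$ be patterns for a goal, and let $f_n\in\cP(p_n)$ have weight at most $D$. Then some $f_n$ lies in the ideal of $\cP(p_n)$ generated by
\[
T_n=\{\iota(f_m)\mid m<n,\ \iota:p_m\to p_n\text{ an embedding}\}.
\]
\end{proposition}

\begin{proof}
Fix a linear order on $\cO$. Order the atoms over a pattern first by their observation, and then lexicographically by the left-to-right positions of their arguments. Order the monomials lexicographically with respect to this order of atoms. On each $\cP(p)$ this is a well-order compatible with multiplication. Embeddings preserve the order of atoms, so they send leading terms to leading terms.

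Let $A_n$ be the subring of $\cP(p_n)$ generated by the atoms of weight $0$. Let $I_n$ be the $A_n$-module generated by $T_n$, and put $J_n=I_n+A_nf_n$. All elements of $J_n$ have weight at most $D$. Embeddings compose and map $A_m$ into $A_n$, so
\begin{equation}\label{eq:push}
\iota(J_m)\subseteq I_n\qquad\text{for all }m<n\text{ and all }\iota:p_m\to p_n .
\end{equation}

It suffices to show that $f_n\in I_n$ for some $n$. Suppose not. For each $n$ choose $h_n\in J_n\setminus I_n$ with the least possible leading monomial $\mu_n$, and let $c_n\in\ZZ$ be its leading coefficient. Apply Lemma~\ref{lem:wqo} to the $\mu_n$. The ideals $(c_{n_1},\dots,c_{n_k})$ of $\ZZ$ stabilize, so for some $k$ there are integers $z_j$ with $c_{n_k}=\sum_{j<k}z_jc_{n_j}$. Put
\[
h=\sum_{j<k}z_j\,\nu_{jk}\,\iota_{jk}(h_{n_j}).
\]
Since $\nu_{jk}\in A_{n_k}$, we have $h\in I_{n_k}$ by~\eqref{eq:push}. The polynomial $\nu_{jk}\,\iota_{jk}(h_{n_j})$ has leading term $c_{n_j}\mu_{n_k}$, so $h$ has leading term $c_{n_k}\mu_{n_k}$. Hence $h_{n_k}-h$ lies in $J_{n_k}\setminus I_{n_k}$ and has a leading monomial smaller than $\mu_{n_k}$. This contradicts the choice of $h_{n_k}$.
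\qed
\end{proof}

\section{Circular Induction with Embedded Hypotheses}
\label{sec:ci}

Before enlarging the set of hypotheses, we have to restrict where a hypothesis may be used.

\begin{remark}\label{rem:A1}
The principle in~\cite[Theorem~1]{LRGC} concludes $\cB\Vvdash F$ from $\cB\cup\efr{F}\vdash\Delta[\efr{F}]$. It relies on an assumption (A1), which says that frozen hypotheses yield no new equations without frozen variables. Contrary to what is stated there, equational deduction does not satisfy (A1). Over the naturals, take the axiom $h(x)=0$ and the false goal $h(x)=s(0)$. The frozen goal and the axiom give $0=s(0)$, from which both derivatives of the goal follow. We therefore allow a hypothesis only if all its frozen variables belong to the current pattern.
\end{remark}

For patterns $q$ and $p$, possibly for different goals, write $q\prec p$ if $\op{Var}(q)\subseteq\op{Var}(p)$ and $|q|<|p|$. In particular, $q\semb p$ implies $q\prec p$. The next theorem holds for arbitrary specifications and goals. Its proof is the usual argument for induction with term orders~\cite{Reddy,BRH}.

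\begin{theorem}\label{thm:principle}
\textbf{(circular induction principle with smaller instances)}
Let $F$ be a set of goals, and let $P_e$ be a cover for each $e\in F$. Suppose that for all $e\in F$ and $p\in P_e$,
\[
\cB\cup\bigl\{\,\efr{f[q]}\bigm| f\in F,\ q\text{ a pattern for }f,\ q\prec p\,\bigr\}\ \vdash\ \efr{e[p]}.
\]
Then $\cB\Vvdash e$ for every $e\in F$.
\end{theorem}

\begin{proof}
Among all counterexamples to goals in $F$, take one with the fewest constructors. It has the form $p\theta$ with $e\in F$ and $p\in P_e$. If $q\prec p$, then $q\theta$ is an experiment. Since patterns do not repeat variables,
\[
|q\theta|=|q|+\sum_{y\in\op{Var}(q)}|\theta(y)|<|p|+\sum_{y\in\op{Var}(p)}|\theta(y)|=|p\theta|.
\]
By minimality, $\cB\vdash f[q\theta]$ for every hypothesis $\efr{f[q]}$. Regard the variables of $p\theta$ as new constants, and replace each frozen variable $y$ by $\theta(y)$ in the given deduction. This yields a deduction of $e[p\theta]$ from $\cB$ and the equations $f[q\theta]$, hence from $\cB$ alone. The new constants do not occur in $\cB$, so they can be turned back into variables. Thus $p\theta$ is not a counterexample.
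\qed
\end{proof}

\begin{definition}\label{def:system}
Fix $\cB$ and a goal $e$. For a set $\cF$ of patterns and a pattern $p$, let
\[
\cH(\cF,p)=\bigl\{\,\efr{e[q\iota]}\bigm| q\in\cF,\ |q|<|p|,\ \iota:q\to p\text{ an embedding}\,\bigr\}.
\]
The \textbf{embedded circular induction proof system} acts on pairs of finite sets of patterns by two rules:
\begin{align*}
&\textsf{[Reduce]} && (\cF,\cG\uplus\{p\})\Rightarrow(\cF,\cG)
&&\text{if }\cB\cup\cH(\cF,p)\vdash\efr{e[p]},\\
&\textsf{[Derive]} && (\cF,\cG\uplus\{p\})\Rightarrow(\cF\cup\{p\},\cG\cup\Delta_Y[p])
&&\text{if }\cB\cup\cH(\cF,p)\nvdash\efr{e[p]},
\end{align*}
where $Y$ is a nonempty set of inductive variables of $p$. A \textsf{[Derive]} step is \textbf{full} if $Y$ contains all of them. A \textbf{run} is a maximal sequence of steps starting from $(\emptyset,\{(y_1,\dots,y_r)\})$. It \textbf{succeeds} if it ends with $\cG=\emptyset$.
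\end{definition}

Every goal and every hypothesis in a run is an instance of $e$. The incarnation hypotheses that come from ancestors and use only current variables are included in $\cH(\cF,p)$. Indeed, if $p=q\theta$ and each $\iota(y)$ is a variable of $\theta(y)$ with the same sort as $y$, then $\iota$ is an embedding.

\begin{theorem}\label{thm:sound}
\textbf{(soundness of the proof system)}
If a run succeeds, then the patterns removed by \textsf{[Reduce]} form a finite cover, and $\cB\Vvdash e$. If a run ends with $\cG\ne\emptyset$, then every member of $\cG$ is a counterexample.
\end{theorem}

\begin{proof}
At every stage, $\cG$ and the patterns reduced so far form a cover. This holds initially and is preserved by both rules. For a successful run, Theorem~\ref{thm:principle} therefore applies with $F=\{e\}$. If no rule applies to $p\in\cG$, then $\cB\cup\cH(\cF,p)\nvdash\efr{e[p]}$ and $p$ has no inductive variable. So $p$ is an experiment with $\cB\nvdash e[p]$.
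\qed
\end{proof}

\begin{example}\label{ex:fail}
\textit{(Incarnations do not suffice)}
Figure~\ref{fig:newton} is a successful run for Newton's identity. We check that neither proof system of~\cite{LRGC} proves this goal on its own, with equational deduction as the basic entailment. Element variables are frozen, as in the tree example of that paper, and none of them is an incarnation of another. So when the goal $N(a_1:\dots:a_j:l_j)=0$ is open, every hypothesis has the form $N(a_1:\dots:a_i:l_m)=0$ with $i<j$ and $m\le j$.

For $j\ge1$, interpret $R$ as $\ZZ$, and interpret lists as finite integer sequences ending in $\op{nil}$ or in one of the constants $l_m$. Let the five functions vanish on all the $l_m$, except that $\sigma_2(l_j)=1$, and extend them by their equations. Put $a_1=\dots=a_{j-1}=0$ and $a_j=1$. By~\eqref{eq:newton}, all hypotheses hold, while the goal reads $6=0$. For $j=0$ there are no hypotheses, and we take $\sigma_3(l_0)=1$ instead. Thus the $j$-th goal can only be derived, and deriving it creates the next one.
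\end{example}

We turn to completeness. Let $e$ be graded, fix the data of Definition~\ref{def:graded}, and let $D$ bound the weight of $E$. Call a run \textbf{admissible} if all its \textsf{[Derive]} steps are full, or if every observation has at most one inductive variable.

\begin{lemma}\label{lem:unfold}
To each pattern $p$ of an admissible run one can assign $E_p\in\cP(p)$, of weight at most $D$, such that $\cB\vdash t[p]-t'[p]=E_p$. Moreover, $\cB\cup\cH(\cF,p)\vdash\efr{e[p]}$ holds whenever
\begin{equation}\label{eq:test}
E_p\text{ lies in the ideal generated by }\{\iota(E_q)\mid q\in\cF,\ |q|<|p|,\ \iota:q\to p\}.
\end{equation}
\end{lemma}

\begin{proof}
For the initial pattern take $E$. Suppose $E_p$ is defined, and let $p\theta\in\Delta_Y[p]$. By admissibility, an atom $g(\bar v)$ over $p$ has either none or all of its inductive variables in $Y$. In the first case it is also an atom over $p\theta$. In the second case $g(\bar v)\theta$ is obtained from a left-hand side $g\delta$ of (G2) by substituting variables for variables. By (G2) and (G3), it is provably equal to a polynomial in $\cP(p\theta)$ of weight at most $w(g)$. Let $E_{p\theta}$ be the result of substituting these polynomials for the atoms of $E_p$. This does not increase the weight, and the required equation follows from the one for $p$.

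For the second claim, renaming gives $\cB\vdash t[q\iota]-t'[q\iota]=\iota(E_q)$. So the hypothesis $\efr{e[q\iota]}$ yields $\iota(E_q)=0$ with frozen variables. If~\eqref{eq:test} holds, the ring laws give $E_p=0$, and hence $\efr{e[p]}$.
\qed
\end{proof}

\begin{theorem}\label{thm:complete}
\textbf{(completeness of circular induction for graded goals)}
Let $e$ be a graded goal over $\cB$. Every admissible run for $e$ is finite, and the following are equivalent:
\begin{enumerate}
\item $\cB\Vvdash e$;
\item every admissible run for $e$ succeeds;
\item there is a finite cover $P$ such that $\cB\cup\bigl\{\efr{e[q]}\bigm| q\semb p\bigr\}\vdash\efr{e[p]}$ for all $p\in P$.
\end{enumerate}
If these conditions fail, every admissible run ends with a counterexample.
\end{theorem}

\begin{proof}
Suppose an admissible run is infinite. Since \textsf{[Reduce]} shrinks $\cG$, the run has infinitely many \textsf{[Derive]} steps. The patterns to which they are applied form a finitely branching tree, in which the children of $p$ are among its derivatives. By K\"onig's lemma this tree has an infinite branch $p_0,p_1,\dots$. We have $|p_0|<|p_1|<\cdots$, and $p_0,\dots,p_{n-1}$ belong to $\cF$ when $p_n$ is derived.

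Apply Proposition~\ref{prop:noether} to $f_n=E_{p_n}$. It gives an $n$ such that~\eqref{eq:test} holds for $p_n$ at the moment when $p_n$ is derived. By Lemma~\ref{lem:unfold}, this contradicts the side condition of \textsf{[Derive]}. So the run is finite.

By Theorem~\ref{thm:sound}, a finite run either succeeds, in which case $\cB\Vvdash e$, or ends with a counterexample. This proves that 1 implies 2, and it proves the last assertion. A run with only full steps always exists, and if it succeeds, its reduced patterns form a cover as in 3. So 2 implies 3. Finally, 3 implies 1 by Theorem~\ref{thm:principle}.
\qed
\end{proof}

\section{A Decision Procedure}
\label{sec:decide}

For an arbitrary $\cB$ the side condition of \textsf{[Reduce]} may be undecidable. The termination proof, however, uses only the test~\eqref{eq:test}. For pure specifications this test is all that is needed.

\begin{theorem}\label{thm:decide}
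\textbf{(decidability of pure graded goals)}
There is an algorithm that, given a pure pair $(\cB,e)$ with $e$ graded, decides whether $\cB\Vvdash e$. It returns either a cover as in Theorem~\ref{thm:complete} or a counterexample.
\end{theorem}

\begin{proof}
Run the proof system with full steps, using~\eqref{eq:test} as the condition of \textsf{[Reduce]} and its negation as the condition of \textsf{[Derive]}. The polynomials $E_p$ are computed as in Lemma~\ref{lem:unfold}. There are finitely many embeddings between two patterns, and membership in a finitely generated ideal of $\ZZ[X_1,\dots,X_n]$ is decidable~\cite{Asch}. So every step is effective. The argument of Theorem~\ref{thm:complete} shows that the run is finite.

If it ends with $\cG=\emptyset$, the reduced patterns form the required cover by Lemma~\ref{lem:unfold}. Otherwise $\cG$ contains an experiment $p$ that fails~\eqref{eq:test}, so $E_p\ne0$. We build a model of $\cB$ that refutes $e[p]$.

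Interpret $R$ as $\cP(p)$, in which the ring variables of $p$ are distinct indeterminates. Interpret every other data sort as the set of all variables of that sort, and the inductive sorts as the sets of constructor terms over these carriers. A function symbol without inductive arguments sends a tuple of variables of $p$ to the corresponding atom, and every other tuple to $0$. The remaining function symbols are defined by their equations, by recursion on the greatest depth of their inductive arguments. This is a model of $\cB$. When each variable of $p$ denotes itself, the term $E_p$ evaluates to the nonzero polynomial $E_p$. Since $\cB\vdash t[p]-t'[p]=E_p$, the equation $e[p]$ fails.
\qed
\end{proof}

\subsection{Neither Restriction Can Be Dropped}

We use the \emph{rectangle tiling problem}. Its input is a finite set of square tiles with coloured edges. It asks whether some nonempty rectangle can be tiled, without rotations, so that adjacent edges agree and the whole border is white. This is the emptiness problem for recognizable picture languages, and it is undecidable~\cite{GR,PV}. Its positive instances are recursively enumerable, so its negative instances are not.

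\begin{theorem}\label{thm:limits}
\textbf{(limits of completeness)}
Enlarge the class of pure pairs with graded goals in either of the following ways:
\begin{enumerate}
\item[(a)] omit (G3);
\item[(b)] keep (G3), but allow a call in $U_{g,\delta}$ to receive one inductive argument of $g\delta$ unchanged.
\end{enumerate}
In each case, the set of pairs with $\cB\Vvdash e$ is not recursively enumerable.
\end{theorem}

\begin{proof}
Fix a set of tiles. Let $H$ be the language of nonempty words of tiles that match horizontally and have white left and right ends. Let $T$ and $L$ be the languages of words whose upper, respectively lower, edges are all white. Put $m(\tau,\tau')=1$ if $\tau'$ fits below $\tau$, and $m(\tau,\tau')=0$ otherwise.

(a) Use a sort of words, with constructors $\varepsilon$ and $\tau(\cdot)$ for each tile $\tau$, and a sort of lists of rows, with constructors $\op{end}$ and $\op{row}(\cdot,\cdot)$. The indicator function $\chi_K$ of a regular language $K$ is a polynomial fold, with one function for each state of a deterministic automaton. Add the following equations, with value $0$ in all cases not listed:
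\begin{align*}
u_\tau(\rho(x),\tau'(x'))&=m(\tau,\tau')\,u_\rho(x,x'),\\
u_\tau(\varepsilon,\tau'(x'))&=m(\tau,\tau')\,\chi_{\{\varepsilon\}}(x'),\\
v(\tau(x),\op{row}(x',z))&=u_\tau(x,x'),\\
v(\tau(x),\op{end})&=\chi_L(x)\qquad\text{if the lower edge of $\tau$ is white},\\
\op{ok}(\op{row}(x,z))&=\chi_H(x)\,v(x,z)\,\op{ok}(z),\qquad \op{ok}(\op{end})=1,\\
\op{top}(\op{row}(x,z))&=\chi_T(x).
\end{align*}
They satisfy (G2), and all values are $0$ or $1$. By induction, $u_\tau(x,x')=1$ exactly when $x'$ has the same length as $\tau(x)$ and fits below it. So $v(x,z)=1$ exactly when $x$ is nonempty and either the first row of $z$ fits below $x$, or $z=\op{end}$ and $x\in L$. Hence $\op{top}(z)\,\op{ok}(z)=1$ exactly when $z$ lists the rows of a tiling. Take the goal $\op{top}(z)\,\op{ok}(z)=0$.

(b) Write a rectangle as a word $x_1\#x_2\#\cdots x_n\#$. A deterministic automaton with two one-way heads recognizes the tilings as follows. The leading head advances in every step. It checks that the input has this form, with $n\ge1$, all $x_i\in H$, $x_1\in T$ and $x_n\in L$. The trailing head waits until the leading head has passed the first $\#$, and then advances with it. From then on, the two scanned letters must both be $\#$ or be vertically matching tiles. The automaton gives its verdict when the leading head reaches the end.

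For each state $q$, introduce a binary function $g_q$ of weight $1$ on the two unread suffixes. Each transition becomes an equation whose right-hand side is $0$, $1$ or a single call. While the trailing head waits, its argument is passed unchanged. Take the goal $g_{q_0}(x,x)=0$, where $q_0$ is the initial state.

In both cases, the equations evaluate the left side of the goal to $1$ on experiments that encode a tiling, and to $0$ on all others. They have a model over $\ZZ$, so $\cB\nvdash 1=0$. Therefore $\cB\Vvdash e$ holds exactly when there is no tiling.
\qed
\end{proof}

\section{Related Work}
\label{sec:related}

The results draw on three lines of work: calculi for implicit and cyclic induction, decision procedures for recursive definitions, and finiteness theorems for polynomial ideals.

\subsection{Circular, rewriting and cyclic induction}

The two-rule format, derivatives, freezing and incarnations are due to Lucanu, Ro\c{s}u, Goriac and Caltais~\cite{LRGC}, who dualize circular coinduction~\cite{RL}. Their theorems concern soundness, and they leave refutation as future work. Theorem~\ref{thm:complete} supplies a converse, together with refutation, for graded goals. Example~\ref{ex:fail} shows that this converse is false for their calculi.

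The use of smaller instances of a conjecture is standard in rewriting induction~\cite{Reddy,BRH}; see~\cite{HK} for a recent system. Cyclic proofs~\cite{BS} justify such hypotheses by a global trace condition, and \textsc{CycleQ}~\cite{CycleQ} does so for equations, with a well-founded order as a parameter. Recent work translates cyclic proofs into locally checkable ones~\cite{LW} or into explicit induction~\cite{GO}. We do not claim greater deductive strength than these systems. Our contribution is the guarantee that, for graded goals, a search using only instances of the conjecture terminates and finds a proof whenever the conjecture holds.

\subsection{Decidable classes}

\paragraph{Induction as a decision procedure.}
Kapur and Subramaniam~\cite{KS}, Giesl and Kapur~\cite{GK}, and Falke and Kapur~\cite{FK} give syntactic conditions under which induction reduces a conjecture to a decidable base theory. Their conditions are designed to make the induction hypothesis applicable. For graded goals, applicability after finitely many splits is a consequence of Proposition~\ref{prop:noether}. Their base theories, such as Presburger arithmetic, are different from ours, and we do not subsume their results.

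\paragraph{Polynomial ideals.}
The closest earlier results use Hilbert's basis theorem. For folds over words, a backward iteration of ideals in a fixed polynomial ring decides equations~\cite{MOS,BDSW}. Our procedure is essentially that iteration in the case of word folds. The problem is already Ackermann-hard there~\cite{BDSW}. For trees, Seidl, Maneth and Kemper~\cite{SMK} show that true equations between polynomial folds are certified by auxiliary inductive invariants. They decide equivalence by searching for an invariant and a counterexample in parallel. Decidability for polynomial folds is thus due to them. Theorem~\ref{thm:complete} shows that no auxiliary invariant is needed. Theorem~\ref{thm:decide} also covers functions of several trees, as in Example~\ref{ex:levels}, and we know of no earlier decision procedure for the graded class.

\subsection{Noetherianity up to embeddings}
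\label{sec:rel-noether}

The method of Section~\ref{sec:noether}, a wqo on monomials followed by a leading-term argument, goes back to Cohen~\cite{Cohen} and was developed in~\cite{AH,HS}. Nagel and R\"omer~\cite{NR} treat modules over polynomial rings with a varying set of variables, which is the role played here by the atoms of positive weight. Barter~\cite{Barter} obtains Noetherianity from Kruskal's theorem, and Ghosh and Lasota~\cite{GL} prove an equivariant basis theorem from a general wqo assumption. Proposition~\ref{prop:noether} adapts these ideas to constructor patterns. Homeomorphic embedding is also a standard termination test in supercompilation~\cite{SG}. There it triggers a generalization, whereas here it supplies the hypotheses that close the goal.

\section{Conclusion}
\label{sec:concl}

With embedded hypotheses, circular induction keeps its two rules and is sound for equational deduction. For graded goals it is also complete: every admissible run ends with a proof or a counterexample, without lemmas. For pure specifications this gives a decision procedure, and removing either the lockstep condition or the grading rules out every effective sound and complete calculus.

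We give no bound on the length of runs, and the procedure has not been implemented. Our results do not cover conditional goals, or recursive calls whose accumulating arguments are computed terms. It remains to be seen for which goals of these kinds the instances of the conjecture still suffice as hypotheses.

\end{document}
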